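# Least-Squares Estimation Can Fail for Every Choice of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compact, injective linear operator, least-squares estimation with exact data may diverge on badly chosen subspaces, but it converges on the spans of singular vectors. We ask whether a smooth nonlinear problem must also have a good sequence of subspaces. It need not. Consider recovering the initial temperature (in $L^2$) and the conductivity of a rod from its temperature during a later time interval, with the conductivity confined to a convex body in a finite-dimensional space $V$ of $C^2$ functions. If $\dim V\ge3$, then for every sequence of finite-dimensional subspaces becoming dense, the estimates are unbounded for a residual set of true solutions. If $\dim V=2$, the same holds for the initial spans of every basis. A convergent basis exists precisely when $\dim V=1$. Explicit curved trial sets give convergence for every $V$ and every nonzero initial temperature.

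**Key Words.** Ill-posed problems, least-squares estimation, parameter identification, heat equation, nonconvergence.

## 1. Introduction

Suppose that an equation $f(z)=b$ in Hilbert space is treated by choosing finite-dimensional sets $\mathfrak Z_N$ and letting $z_N$ solve the problem

$$\text{minimize }\ \|f(z)-b\|\ \text{ over admissible } z\in\mathfrak Z_N. \tag{1}$$

Seidman (Ref. 1) showed that, for compact linear $f$ and suitable subspaces $\mathfrak Z_N$, the estimates can be unbounded even with exact data. He traced this to a mismatch between the subspaces and the operator. For linear problems that diagnosis is complete, since the singular vectors always provide a match.

His motivating example, however, is nonlinear: a coefficient in a partial differential equation is sought together with other unknown data of the equation. This suggests a question. *Does such a problem have any good subspaces at all?*

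We answer it for the heat equation

$$u_t=(a(s)u_s)_s,\qquad u(0,t)=u(1,t)=0,\qquad u(\cdot,0)=x. \tag{2}$$

All scalars are real, and $H:=L^2(0,1)$. Let $V\subset C^2[0,1]$ be finite-dimensional, with any Euclidean norm. Let $\mathcal K\subset V$ be a compact convex set of strictly positive functions, with nonempty interior. The unknown and the observation are

$$z=(a,x)\in\mathfrak D:=\mathcal K\times H,\qquad f(a,x):=A_ax:=u|_{(0,1)\times(1,2)}\in L^2((0,1)\times(1,2)).$$

The map $f$ is real analytic, and it is injective where $x\ne0$. Subspaces $\mathfrak Z_N\subset V\times H$ are said to *become dense* if $\operatorname{dist}(z,\mathfrak Z_N)\to0$ for every $z$. They need not be nested or of product form. Our results are as follows.

(i) If $\dim V\ge3$, every sequence of finite-dimensional subspaces becoming dense gives unbounded estimates, with exact data, for a residual set of true solutions in $\mathfrak D$. A conductivity known to be a quadratic polynomial is an example.

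(ii) If $\dim V=2$, the same holds for increasing subspaces whose dimensions grow by bounded steps. This includes the setting of Ref. 1, where one basis vector is added at a time.

(iii) For every $V$, there are curved trial sets on which (1), with exact data, converges to each true solution with $x\neq0$. When $\dim V=1$, these sets come from a basis.

The earlier counterexamples known to us choose the subspaces against the operator, or the operator against the subspaces. Spies and Temperini (Ref. 2) showed that the resulting divergence can be arbitrarily fast. Convergence for a given linear operator and given subspaces is characterized by Groetsch and Neubauer (Ref. 3) and by Kindermann (Ref. 4), who also surveys the subject. For nonlinear equations, Refs. 5 and 6 give convergence results under conditions on the solution or on the discretization. We know of no earlier result in which one smooth problem defeats all subspaces.

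Two steps of the proof have classical models. Lemma 4.5 resembles the estimates for basic sequences in superreflexive spaces (Ref. 7), and the final comparison of traces is in the spirit of Landau's density argument (Ref. 8).

## 2. Convergence on Curved Trial Sets

Let $\lambda_k(a)$ and $u_k^a$ be the increasing eigenvalues and the normalized eigenfunctions of $-\frac d{ds}a\frac d{ds}$ with Dirichlet conditions. Let $E_k(a)$ be the orthogonal projection on

$$\mathfrak E_k(a):=\operatorname{sp}\{u_1^a,\dots,u_k^a\}.$$

The quadratic form of this operator is linear in $a$. Hence $A_a$ and $E_k(a)$ are real analytic in $a$, in operator norm (Ref. 9, Chapters VII and IX). In particular, $a\mapsto A_a$ is Lipschitz on $\mathcal K$.

For positive $a\in C^2[0,1]$, set

$$\ell(a):=\int_0^1a^{-1/2},\qquad p_a:=\frac{a^{-1/2}}{\ell(a)},\qquad w_k^a(s):=\sqrt{2p_a(s)}\,\sin\Big(k\pi\int_0^sp_a\Big).$$

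The function $\ell$ is strictly convex, $p_a$ is unchanged when $a$ is multiplied by a positive constant, and $\{w_k^a\}_k$ is an orthonormal basis of $H$. The Liouville transformation and the classical asymptotics (Ref. 10, Chapter 2) give, with suitable signs and uniformly on $\mathcal K$,

$$\lambda_k(a)=k^2\pi^2/\ell(a)^2+O(1),\qquad \|u_k^a-w_k^a\|=O(1/k). \tag{3}$$

The operator $A_a$ has singular vectors $u_k^a$ and singular values

$$\alpha_k(a)=\Big(\int_1^2e^{-2t\lambda_k(a)}dt\Big)^{1/2}.$$

By (3),

$$\eta_k:=\sup_{a\in\mathcal K}\ \alpha_{k+1}(a)/\alpha_k(a)\to0. \tag{4}$$

**Lemma 2.1.** Let $z^0=(a^0,x^0)\in\mathfrak D$ with $x^0\ne0$. There is a constant $C$ such that, for all $z^*=(a^*,x^*)\in\mathfrak D$ near $z^0$ and all $z=(a,x)\in\mathfrak D$,

$$\|a-a^*\|\le C\|f(z)-f(z^*)\|.$$

**Proof.** Let $u,u^*,u^0$ be the corresponding solutions of (2). For a test function $\varphi$ on $(0,1)\times(1,2)$,

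$$\iint u^*\big((a-a^*)\varphi_s\big)_s=\iint(u^*-u)\big(\varphi_t+(a\varphi_s)_s\big). \tag{5}$$

Suppose that $g\in V$ satisfies $\iint u^0(g\varphi_s)_s=0$ for every $\varphi$. Then $gu^0_s$ is independent of $s$, so it is zero by Rolle's theorem. If $g\ne0$, then $u_s^0$ vanishes on a rectangle. By uniqueness of Dirichlet series, every eigenfunction occurring in $x^0$ is then constant on an interval, which is impossible.

Thus finitely many test functions $\varphi_i$ make the linear map $g\mapsto\big(\iint u^0(g\,\partial_s\varphi_i)_s\big)_i$ injective on $V$. It remains uniformly bounded below when $u^0$ is replaced by a nearby $u^*$. Now apply (5). ∎

**Theorem 2.1.** Let $z^*=(a^*,x^*)\in\mathfrak D$ with $x^*\ne0$, and let

$$\|b_N-f(z^*)\|=o(\alpha_N(a^*)).$$

If $z_N=(a_N,x_N)$ minimizes $\|f(z)-b_N\|$ over

$$\mathfrak M_N:=\{(a,x):a\in\mathcal K,\ x\in\mathfrak E_N(a)\},$$

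then $z_N\to z^*$.

**Proof.** Minimizers exist, since $\|A_ax\|\ge\alpha_N(a)\|x\|$ on $\mathfrak M_N$. Write $\alpha:=\alpha_N(a^*)$. Comparison with $(a^*,E_N(a^*)x^*)$, together with (4), gives $\|f(z_N)-f(z^*)\|=o(\alpha)$. Lemma 2.1 then gives $\|a_N-a^*\|=o(\alpha)$.

By Lipschitz continuity, $\alpha_N(a_N)\ge\alpha/2$ for large $N$, and

$$\alpha_N(a_N)\,\|x_N-E_N(a_N)x^*\|\le\|A_{a_N}(x_N-x^*)\|=o(\alpha).$$

Finally, $E_N(a)x^*\to x^*$ uniformly on $\mathcal K$, by Dini's theorem. ∎

If $\dim V=1$, then $\mathfrak E_N(a)=\mathfrak E_N$ does not depend on $a$, and $\mathfrak M_N=(V\times\mathfrak E_N)\cap\mathfrak D$. In that case we have an orthonormal basis of $V\times H$ for which (1) converges.

## 3. Nonconvergence on Subspaces

For large $N$, subspaces becoming dense meet $\mathfrak D$, and

$$\varrho_N(z^*):=\min\{\|f(z)-f(z^*)\|:z\in\mathfrak Z_N\cap\mathfrak D\}$$

is attained. Indeed, the operators $A_a$, $a\in\mathcal K$, are uniformly bounded below on each finite-dimensional space.

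**Theorem 3.1.** Let $\mathfrak Z_N\subset V\times H$ be finite-dimensional subspaces becoming dense. Assume one of the following:

(a) $\dim V\ge3$;

(b) $\dim V=2$, the subspaces increase, and $\dim\mathfrak Z_{N+1}-\dim\mathfrak Z_N$ is bounded.

Then, for all $z^*$ in a residual subset of $\mathfrak D$, every sequence $z_N\in\mathfrak Z_N\cap\mathfrak D$ with

$$\|f(z_N)-f(z^*)\|=O(\varrho_N(z^*))$$

is unbounded. In particular, the least-squares estimates from exact data are unbounded.

We deduce this from a statement about the linear operators $A_a$, which is proved in Section 4.

**Proposition 3.1.** Let $\mathfrak X_N\subset H$ be finite-dimensional subspaces becoming dense. Assume (a) or (b), with $\mathfrak X_N$ in place of $\mathfrak Z_N$. Then there are no ball $U\subset\mathcal K$ and constants $K\ge1$, $N_0$ such that, for all $N\ge N_0$, $a\in U$ and $h\in H$, some $v\in\mathfrak X_N$ satisfies

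$$\|v\|\le K\|h\|,\qquad\|A_a(v-h)\|\le K\operatorname{dist}(A_ah,A_a\mathfrak X_N). \tag{6}$$

**Proof of Theorem 3.1.** Approximate the vectors $(g,0)$, for $g$ in a basis of $V$, by elements of $\mathfrak Z_N$. For large $N$, this gives linear maps $G_N:V\to H$ with

$$(g,G_Ng)\in\mathfrak Z_N\quad(g\in V),\qquad\|G_N\|\to0.$$

It follows that the spaces $\mathfrak X_N:=\{x:(0,x)\in\mathfrak Z_N\}$ become dense in $H$. In case (b), they increase by bounded steps.

For large integers $R$, let $S_R$ be the set of $z^*\in\mathfrak D$ such that, for each $N\ge R$, some $z\in\mathfrak Z_N\cap\mathfrak D$ has

$$\|z\|\le R,\qquad\|f(z)-f(z^*)\|\le R\varrho_N(z^*). \tag{7}$$

This set is closed, because $\varrho_N$ is continuous and $\mathfrak Z_N$ is finite-dimensional. It suffices to show that it has empty interior.

Suppose not. Then $S_R$ contains a set $U\times\{x:\|x-x^0\|\le2r\}$, with $U$ a ball, on which Lemma 2.1 holds uniformly. For all large $N$ and every $a^*\in U$, there is a $y$ with

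$$(a^*,y)\in\mathfrak Z_N,\qquad\|y-x^0\|\le r;$$

add $G_Na^*$ to the projection of $x^0$ on $\mathfrak X_N$.

Given $h$ with $\|h\|=r$, put

$$z^*:=(a^*,y+h)\in S_R,\qquad d:=\operatorname{dist}(A_{a^*}h,A_{a^*}\mathfrak X_N).$$

Then $\varrho_N(z^*)\le d$. Take $z=(a,x)$ as in (7). Lemma 2.1 gives $\|a-a^*\|\le CRd$. The vector

$$v:=x-y-G_N(a-a^*)$$

lies in $\mathfrak X_N$ and is bounded independently of $N,a^*,h$. Moreover,

$$A_{a^*}(v-h)=[f(z)-f(z^*)]+(A_{a^*}-A_a)x-A_{a^*}G_N(a-a^*),$$

and each term on the right is $O(d)$. By homogeneity in $h$, we obtain (6), contrary to Proposition 3.1. ∎

Together with Theorem 2.1, this shows that some orthonormal basis makes (1) converge for all true solutions with $x\ne0$ if and only if $\dim V=1$.

## 4. Proof of Proposition 3.1

Assume that (6) holds on a closed ball $U$, and let $Q_N$ be the orthogonal projection on $\mathfrak X_N$. We construct a two-parameter family of subspaces which are nearly orthogonal to the trial spaces. An angle estimate shows that these subspaces overlap little, while a trace estimate shows that they must overlap substantially.

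The first lemma expresses the fact that $u_k^a$ has local frequency $k\pi p_a(s)$.

**Lemma 4.1.** Fix $\epsilon>0$, and let $\phi$ range over a bounded subset of $C^2[0,1]$.

(i) If $a,b\in\mathcal K\cup\{1\}$ and $|kp_a-lp_b|\ge\epsilon(k+l)$ on $\operatorname{supp}\phi$, then

$$|\langle\phi w_k^a,w_l^b\rangle|\le C(k+l)^{-2}.$$

(ii) If $a,b\in\mathcal K$ and $(1+\epsilon)kp_a\le lp_b$ on $\operatorname{supp}\phi$, then

$$\|(I-E_l(b))\,\phi\,E_k(a)\|\le Ck^{-1/2}.$$

**Proof.** The inner product in (i) equals

$$\int_0^1\phi\sqrt{p_ap_b}\,(\cos\Theta_--\cos\Theta_+),\qquad\Theta_\pm(s):=\pi\int_0^s(kp_a\pm lp_b).$$

On $\operatorname{supp}\phi$, both $|\Theta_\pm'|$ are comparable to $k+l$, and the second and third derivatives are $O(k+l)$. Integrate by parts twice. The first boundary terms vanish, because $\Theta_\pm(0),\Theta_\pm(1)\in\pi\mathbb Z$. This proves (i).

For (ii), let $\tilde E_k(a)$ project on $\operatorname{sp}\{w_1^a,\dots,w_k^a\}$. Both $\|\tilde E_k(I-E_k)\|^2$ and $\|E_k(I-\tilde E_k)\|^2$ are at most $\sum_{j>k}\|u_j-w_j\|^2$. Hence (3) gives

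$$\|E_k(a)-\tilde E_k(a)\|=O(k^{-1/2}).$$

We may assume $\phi\ne0$, so that $k\le Cl$. Part (i), with a smaller $\epsilon$, applies to all pairs $k'\le k$, $l'>l$. Thus the squared Hilbert–Schmidt norm of $(I-\tilde E_l(b))\phi\tilde E_k(a)$ is at most $Ck\sum_{l'>l}(l')^{-4}=O(k^{-2})$. ∎

Put $c:=1/(6K)$.

**Lemma 4.2.** For $a\in U$ and $N\ge N_0$, every singular value $\sigma$ of $Q_N|_{\mathfrak E_k(a)}$ satisfies $\sigma\le2K\eta_k$ or $\sigma>3c$.

**Proof.** If $\sigma>0$, there is a unit vector $y\in\mathfrak X_N$ with $Q_NE_ky=\sigma^2y$. Put $h:=E_ky$. Then $\|h\|=\sigma$ and $\|A_a(y-h)\|\le\alpha_{k+1}$. The vector $v$ in (6) therefore has

$$\|v\|\le K\sigma,\qquad\|E_kv-h\|\le K\eta_k.$$

Consequently,

$$\sigma^2=\langle h,v\rangle+\langle h,h-E_kv\rangle\le K\sigma^3+K\eta_k\sigma.$$

If $\sigma\le3c=1/(2K)$, this gives $\sigma\le2K\eta_k$. ∎

Let $P_{N,k}(a)$ be the orthogonal projection on the span of those singular vectors in $\mathfrak E_k(a)$ whose singular values are at most $3c$. Then

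$$\|Q_NP_{N,k}(a)\|\le2K\eta_k,\qquad\|(I-P_{N,k}(a))y\|\le C\big(\|(I-E_k(a))y\|+\|Q_Ny\|\big). \tag{8}$$

The second inequality holds because $Q_N$ is bounded below by $3c$ on the span of the remaining singular vectors, and maps the two spans to orthogonal subspaces. For large $k$, the gap in Lemma 4.2 makes $P_{N,k}(a)$ continuous in $a$, so its rank is constant on $U$.

Fix a point $a\in U$, and let $n_N$ be the least $k$ with $P_{N,k}(a)\ne0$. It exists because $\dim\mathfrak X_N<\infty$, and it tends to infinity because $Q_N\to I$ strongly. By constancy of rank, $n_N$ is the same for all $a\in U$ once $N\ge N_1$, say. For such $N$ and every $a\in U$,

$$\|y\|=1,\ \ \|Q_Ny\|\le c\quad\Longrightarrow\quad\|(I-E_{n_N-1}(a))y\|\ge c. \tag{9}$$

Indeed, if $d$ denotes the last norm, then $3c(1-d)\le\|Q_NE_{n_N-1}(a)y\|\le c+d$.

We next choose a direction in which the local frequency varies. For fixed $s$, the function

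$$D(a,g,s):=\partial_r\,p_{a+rg}(s)\big|_{r=0}$$

is real analytic in $(a,g)$, for positive $a\in V$ and $g\in V$. It is not identically zero. Otherwise $\ell(a)$ would be a constant multiple of $a(s)^{-1/2}$, and hence constant on a segment, contrary to strict convexity.

By Fubini's theorem, there are $a_0\in\operatorname{int}U$ and $g\in V$ with $D(a_0,g,s)\ne0$ for almost every $s$. In particular, $g$ is not a multiple of $a_0$. The functions $w_k^a$ are uniformly bounded. We can therefore choose $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, and shrink $U$ about $a_0$, so that

$$\|(1-\psi)w_k^a\|\le c/4,\qquad|D(a,g,s)|\ge\kappa_0>0\qquad(a\in U,\ k\ge1,\ s\in\operatorname{supp}\psi). \tag{10}$$

**Lemma 4.3.** There are $\kappa,c_1>0$ with the following property. Fix $0<\delta<1/2$, let $N$ be large enough depending on $\delta$, and put $m:=n_N$. Let $a$ and $a+\kappa\delta g$ lie in $U$, and set

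$$v_r:=\psi w_m^{a+rg},\qquad0\le r\le\kappa\delta.$$

Let $P:=P_{N',k}(a)$, where $\mathfrak X_{N'}\subset\mathfrak X_N$ and $k\ge(1+\delta/2)m$. If $0\le T\le I$ and $\|Tv_r-v_r\|\le c/6$ for all $r$, then

$$\operatorname{tr}(PT)\ge c_1\delta m.$$

**Proof.** Choose $\kappa$ so that $p_{a+rg}\le(1+\delta/4)p_a$ for these $r$. Take a unit vector $y_r$ in the range of $P_{N,m}(a+rg)$. By (8) and Lemma 4.1(ii), $\|Py_r-y_r\|\to0$ uniformly as $N\to\infty$. By (9), $|\langle y_r,u_m^{a+rg}\rangle|\ge c$. Using (3) and (10), we get $\|Pv_r\|\ge c/2$ for large $N$. Hence $\|PTv_r\|\ge c/3$.

On $\operatorname{supp}\psi$, the difference $p_{a+rg}-p_{a+r'g}$ has modulus at least $\kappa_0|r-r'|$, and its derivative in $s$ is $O(|r-r'|)$. One integration by parts gives

$$|\langle v_r,v_{r'}\rangle|\le\min\{1,\ C/(m|r-r'|)\}.$$

Let $F$ be the mean over $r$ of the operators $\langle\cdot,v_r\rangle v_r$. Its Hilbert–Schmidt norm then satisfies $\|F\|_2^2\le C/(\delta m)$. With $S:=TPT$, we have $0\le S\le I$ and

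$$c^2/9\le\operatorname{tr}(SF)\le\|S\|_2\|F\|_2,\qquad\|S\|_2^2\le\operatorname{tr}S\le\operatorname{tr}(PT).$$

The assertion follows. ∎

In case (b), the lemma implies that

$$\limsup_N\ n_{N+1}/n_N\le1. \tag{11}$$

To see this, take $T=I$ and $k=\lceil(1+\delta)n_N\rceil$, with $\delta$ small. The rank of $P_{N,k}(a_0)$ tends to infinity, so its range eventually contains a unit vector $y$ orthogonal to $\mathfrak X_{N+1}\ominus\mathfrak X_N$. Then $\|Q_{N+1}y\|=\|Q_Ny\|\le3c$, whence $n_{N+1}\le k$.

We now introduce the parameter $\tau=(\tau_1,\tau_2)\in B:=[0,\rho]^2$. Here $\rho\le1$ is small enough that all the $a_\tau$ below lie in $U$.

*In case (a)*, choose $g'$ so that $a_0,g,g'$ are linearly independent, and set

$$a_\tau:=a_0+\tau_1g+\tau_2g',\qquad\mu_\tau:=1.$$

Let $n:=n_M$ with $M\to\infty$, and put $N(\mu):=M$ for every $\mu$.

*In case (b)*, set

$$a_\tau:=a_0+\tau_1g,\qquad\mu_\tau:=1+\tau_2.$$

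Let $n\to\infty$ through the integers, and let $N(\mu)$ be the least $N\ge N_1$ with $n_N\ge\mu n$.

In both cases, $\mathfrak X_{N(\mu)}$ is nondecreasing in $\mu$, and $n_{N(\mu_\tau)}/n\to\mu_\tau$ uniformly on $B$. In case (b), the latter follows from (11). For $0<\delta<1/2$, define

$$P(\tau,\delta):=P_{N,k}(a_\tau),\qquad N=N(\mu_\tau-\delta),\quad k=\lfloor(1+\delta)\mu_\tau n\rfloor.$$

These projections depend on $n$ and are piecewise continuous in $\tau$. All limits below are taken with $\delta$ fixed and $n\to\infty$, unless otherwise stated.

**Lemma 4.4.** The following statements hold.

(i) Given $\delta$, there is an $r>0$ such that, for each $\delta'\le r$,

$$\|(I-P(\sigma,\delta))P(\tau,\delta')\|\to0\quad\text{uniformly for }|\sigma-\tau|\le r.$$

(ii) There is a $\theta<1$, depending only on $c$, with this property. Given $d>0$, for every sufficiently small $\delta$ and all large $n$,

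$$\|P(\tau,\delta)+P(\tau',\delta)\|\le2\theta\quad\text{whenever }|\tau_2-\tau_2'|\ge d.$$

**Proof.** For small $r$, we have

$$\mu_\sigma-\delta\le\mu_\tau-\delta',\qquad(1+\delta')\mu_\tau p_{a_\tau}\le(1+\delta/2)\mu_\sigma p_{a_\sigma}.$$

Thus (i) follows from (8) and Lemma 4.1(ii) with $\phi=1$.

For (ii), write $P:=P(\tau,\delta)$ and $P':=P(\tau',\delta)$, with $\tau_2'\ge\tau_2+d$. Let $y'$ be a unit vector in the range of $P'$, and put $y:=Py'$. It suffices to show that $\|y'-y\|\ge c/2$, since then

$$\|P+P'\|\le1+\|PP'\|\le1+\sqrt{1-c^2/4}=:2\theta.$$

In case (b), take $\delta<d/3$ and put $N:=N(\mu_{\tau'}-\delta)$. Then $(1+\delta)\mu_\tau n<n_N$, so $y\in\mathfrak E_{n_N-1}(a_\tau)$. Also $\|Q_Ny'\|\to0$ by (8). Now apply (9).

In case (a), put

$$b:=\tfrac12\big(\ell(a_\tau)^2a_\tau+\ell(a_{\tau'})^2a_{\tau'}\big).$$

This is a positive multiple of $a_{\tau''}$ for some $\tau''\in B$. The two functions being averaged are distinct, and both have $\ell=1$. Strict convexity and compactness give $\ell(b)\le\gamma^{-3}$ for some $\gamma=\gamma(d)>1$. Therefore

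$$p_{a_{\tau''}}=b^{-1/2}/\ell(b)\ \ge\ \gamma^3\min\{p_{a_\tau},p_{a_{\tau'}}\}. \tag{12}$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(0,1/\gamma]$ and to $0$ on $[\gamma,\infty)$. Set $\phi:=\chi(p_{a_\tau}/p_{a_{\tau'}})$. By (12),

$$\gamma^2p_{a_\tau}\le p_{a_{\tau''}}\ \text{ on }\operatorname{supp}\phi,\qquad\gamma^2p_{a_{\tau'}}\le p_{a_{\tau''}}\ \text{ on }\operatorname{supp}(1-\phi).$$

If $1+\delta\le\gamma$, Lemma 4.1(ii) shows that $\phi y+(1-\phi)y'$ lies within $o(1)$ of $\mathfrak E_{n-1}(a_{\tau''})$, uniformly. This vector also lies within $\|y'-y\|$ of $y'$. By (8) and (9), $\|y'-y\|\ge c-o(1)$. ∎

Let $\mathcal M$ be the class of positive Borel measures $\nu$ on $B$ such that $\nu\{\tau:\tau_2\in J\}\le|J|$ for every interval $J$. Define

$$\Lambda(\delta):=\limsup_{n\to\infty}\ \sup_{\nu\in\mathcal M}\Big\|\int_BP(\tau,\delta)\,d\nu(\tau)\Big\|\le1.$$

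**Lemma 4.5.** $\Lambda(\delta)\to0$ as $\delta\to0$.

**Proof.** Fix $\delta$, take $r$ from Lemma 4.4(i), and partition $B$ into $q$ Borel sets $S$ of diameter at most $r$. Fix $d>0$, and let $\delta'$ be sufficiently small. If $\sigma,\tau,\tau'\in S$ and $|\tau_2-\tau_2'|\ge d$, the two parts of Lemma 4.4 give the operator inequality

$$P(\tau,\delta')+P(\tau',\delta')\le2\theta P(\sigma,\delta)+o(1)I.$$

For the other triples in $S$, the left side is at most $2I$.

If $\nu(S)>0$, integrate over $S^3$ with respect to $\nu\otimes\nu\otimes\nu/\nu(S)^2$. The other triples have measure at most $2d$, so

$$\int_SP(\tau,\delta')\,d\nu\le\theta\int_SP(\sigma,\delta)\,d\nu+(2d+o(1))I.$$

Summing over $S$ gives $\Lambda(\delta')\le\theta\Lambda(\delta)+2qd$. Let $\delta'\to0$, then $d\to0$, and then $\delta\to0$. We obtain

$$\limsup_{\delta\to0}\Lambda(\delta)\le\theta\limsup_{\delta\to0}\Lambda(\delta),$$

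which proves the lemma. ∎

**Completion of the Proof.** We show that $\Lambda(\delta)$ is bounded away from zero for small $\delta$.

Take a finite smooth partition of unity $\sum_i\phi_i^2=1$ on $[0,1]$, with each support in an interval of length $\delta$. Keep only the indices $i$ for which $\operatorname{supp}\phi_i$ meets $\operatorname{supp}\psi$, and choose a point $s_i$ in each intersection. Put

$$e_{il}(s):=\sqrt2\,\phi_i(s)\sin l\pi s,\qquad B_{il}:=\{\sigma\in B:|l/n-\mu_\sigma p_{a_\sigma}(s_i)|\le C_0\delta\},$$

$$T_\sigma:=\sum_{(i,l):\ \sigma\in B_{il}}\langle\cdot,e_{il}\rangle e_{il}.$$

Then $0\le T_\sigma\le I$, and $\sum_{i,l}\langle v,e_{il}\rangle^2=\|v\|^2$ for $v$ supported in $\operatorname{supp}\psi$.

Let $\sigma_1\le\rho/2$ and $\kappa\delta\le\rho/2$. Consider the vectors $v_r$ of Lemma 4.3, with $a=a_\sigma$, $N=N(\mu_\sigma)$ and $m=n_N\ge n$. Choose $C_0$ large, independently of $\delta$. For large $n$, the condition $\sigma\notin B_{il}$ then implies

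$$|l-mp_{a_\sigma+rg}|\ge\delta n\quad\text{on }\operatorname{supp}\phi_i.$$

Lemma 4.1(i), with $b=1$, gives $|\langle v_r,e_{il}\rangle|\le C_\delta(l+n)^{-2}$ for such $(i,l)$. Hence, uniformly in $\sigma$ and $r$,

$$\|v_r-T_\sigma v_r\|^2\le\langle(I-T_\sigma)v_r,v_r\rangle\to0.$$

Lemma 4.3 now applies. Integrating over this half of $B$, we find, for large $n$,

$$\int_B\operatorname{tr}\big(P(\sigma,\delta)T_\sigma\big)\,d\sigma\ \ge\ \tfrac12\rho^2c_1\delta n. \tag{13}$$

On the other hand, (10) shows that each line $\sigma_2=\text{const}$ meets $B_{il}$ in a set of length at most $C_1\delta$, where $C_1:=2C_0/\kappa_0$. So Lebesgue measure on $B_{il}$, divided by $C_1\delta$, belongs to $\mathcal M$. The set $B_{il}$ is empty for $l>C_2n$, with $C_2$ independent of $\delta$, and $\sum_i\|e_{il}\|^2\le1$ for each $l$. The left side of (13) therefore equals

$$\sum_{i,l}\int_{B_{il}}\langle P(\sigma,\delta)e_{il},e_{il}\rangle\,d\sigma\ \le\ C_1C_2\,\delta n\,\big(\Lambda(\delta)+o(1)\big).$$

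It follows that $\Lambda(\delta)\ge\rho^2c_1/(2C_1C_2)$ for all small $\delta$. This contradicts Lemma 4.5 and proves Proposition 3.1. ∎

## 5. Discussion

The nonlinearity in this problem is mild. Near any $z=(a,x)$ with $x\ne0$ and $a$ interior to $\mathcal K$, the remainder $f(z')-f(z)-f'(z)(z'-z)$ is $O(\|a'-a\|\,\|z'-z\|)$. By Lemma 2.1, it is therefore

$$O\big(\|z'-z\|\,\|f(z')-f(z)\|\big).$$

Thus the tangential cone condition, on which the local convergence of Landweber iteration rests (Ref. 11), holds with an arbitrarily small constant. Lemma 2.1 also shows that the least-squares estimates of the conductivity converge. Only the initial temperature is lost.

The obstruction is that the right subspace for $x$ turns with $a$, and no linear space fixed in advance can follow it. The sets $\mathfrak M_N$ do follow it. Ref. 1 remarks that nonconvergence had not been transferred rigorously from linear to nonlinear problems; the proof of Theorem 3.1 makes such a transfer for the present problem.

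Proposition 3.1 also has a purely linear consequence. Let the conductivity be known, and fix subspaces $\{\mathfrak X_N\}$ satisfying its hypotheses. If least squares converges for all initial temperatures, the maps $x^*\mapsto x_N$ are uniformly bounded, which gives (6) at that conductivity. By Baire's theorem, this can happen only for a meagre set of conductivities. The same is true when only the final temperature is observed, since the proof uses nothing about $A_a$ beyond its continuity, its singular vectors and (4).

The divergence proved here is generic in the sense of category. We obtain no rate of divergence, and we make no assertion about smooth initial temperatures or about almost every conductivity. One case also remains undecided: $\dim V=2$ with subspaces that are not nested or that grow by unbounded steps. There, neither a second shape parameter nor the index $N$ is available to supply the parameter $\tau_2$.
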